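# On the growth of the subregularity constant with the number of inequality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Karush-Kuhn-Tucker system of a twice continuously differentiable problem in a Banach space, with finitely many inequalities, is known to be strongly metrically subregular (SMSr) under standard assumptions. This paper determines how small the SMSr constant can be. The inequalities are measured in the $p$-norm, their derivative has norm at most one, and the reference point is a local minimizer at which $k$ of them are active with zero multipliers. The best constant over all such problems, in all Banach spaces, is bounded in $k$ for $p=1,2,\infty$. For every other $p$ its exact order is $(\log k/\log\log k)^{\max\{1/p,\,1-1/p\}}$. We also prove that a twice continuously differentiable problem with an inequality in an infinite-dimensional space $L^p$ can be SMSr at a local minimizer if and only if $p=1,2$ or $\infty$.

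**Keywords:** mathematical programming, Karush-Kuhn-Tucker conditions, strong metric subregularity, degenerate constraints, $L^p$ spaces

## 1. Introduction

Consider the problem

$$\min f_0(x)\quad\text{subject to}\quad g(x)=0,\quad f(x)\le 0, \tag{1}$$

where $f_0:X\to\mathbb R$, $g:X\to Y$ and $f:X\to E$ are of class $C^2$ in the Fréchet sense. Here $X,Y$ are Banach spaces and $E=L^p(\mu)$, with $1\le p\le\infty$ and $\mu$ $\sigma$-finite. A system of $m$ scalar inequalities corresponds to $E=\ell^p_m$, the space $\mathbb R^m$ with the $p$-norm.

Set $L(x,\alpha,y^*)=f_0(x)+\langle\alpha,f(x)\rangle+\langle y^*,g(x)\rangle$ for $\alpha\in E^*$, $y^*\in Y^*$. The perturbed Karush-Kuhn-Tucker (KKT) system reads

$$L_x(x,\alpha,y^*)=\zeta,\quad g(x)=\eta,\quad f(x)\le\xi,\quad \alpha\ge0,\quad\langle\alpha,f(x)-\xi\rangle=0. \tag{2}$$

Its solutions for $(\xi,\eta,\zeta)=0$ are the *KKT points*.

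**Definition 1** *The KKT system is* strongly metrically subregular *(SMSr) with constant $\lambda$ at a KKT point $(\hat x,\hat\alpha,\hat y^*)$ if, for all sufficiently small $(\xi,\eta,\zeta)$, each solution of (2) in a fixed neighborhood of that point satisfies*

$$\|x-\hat x\|+\|\alpha-\hat\alpha\|+\|y^*-\hat y^*\|\le\lambda(\|\xi\|+\|\eta\|+\|\zeta\|).$$

Osmolovskii and Veliov (2021a) proved SMSr for finitely many inequalities under the strict Mangasarian-Fromovitz condition and a second-order sufficient condition. This extends the finite-dimensional result of Dontchev and Rockafellar (1998). The equations in their theorem may take values in any Banach space, whereas the finite number of inequalities is named as a limitation. We ask whether this limitation is intrinsic: *must $\lambda$ grow with the number of inequalities, however favorably the spaces $X,Y$ and the data are chosen?*

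We count the inequalities that are active with zero multiplier at a local minimizer, and normalize by $\|f'(\hat x)\|\le1$. The answer is then negative for $p=1,2,\infty$ and positive for all other $p$, and Theorem 1 gives the exact order of growth. Theorem 2 shows that, for these other $p$, SMSr at a local minimizer is impossible when $E$ is infinite-dimensional.

Sufficient conditions that allow infinitely many constraints are given in Bonnans and Shapiro (2000), Theorem 5.9, and, for constraints in a Hilbert space, in Kanzow and Steck (2018). Versions with two norms and weaker differentiability can be found in Osmolovskii and Veliov (2021b) and in the survey by Jork, Osmolovskii and Veliov (2024). Our results concern the single-norm property of Definition 1.

The closest obstructions known to us concern the space $X$. A space with a coercive quadratic form is isomorphic to a Hilbert space; see Harder (2018) and Borchard and Wachsmuth (2025) for stronger results of this kind. They do not answer our question, because the second-order condition requires coercivity only on a cone. In fact, Hilbert spaces $X$ are far from optimal when $p\ne1,2,\infty$ (Remark 2).

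## 2. Preliminaries

Throughout, $1<r<2$, a prime on an exponent denotes its conjugate, and $\operatorname{avg}$ denotes an arithmetic mean. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $r$. The three lemmas of this section are variants of known facts.

For $y\in\mathbb R^N$ let $y_{(1)}\ge y_{(2)}\ge\dots$ be the moduli of its coordinates, with $y_{(i)}=0$ for $i>N$. For integers $l,j\ge0$ put

$$b_l(y)=2^{l/r}y_{(2^l)},\qquad K_j(y)=2^{j/r}\Big[2^{-j}\sum_{i<2^j}y_{(i)}+\Big(2^{-j}\sum_{i\ge2^j}y_{(i)}^2\Big)^{1/2}\Big].$$

The second expression is familiar from interpolation between $\ell^1$ and $\ell^2$ (Holmstedt, 1970).

**Lemma 1** *With $\gamma=\min\{1-1/r,\ 1/r-1/2\}$,*

$$\sum_{l\le j}b_l^r\le2\sum_{i\le2^j}y_{(i)}^r,\qquad K_j^r\le C\sum_l2^{-\gamma|j-l|}b_l^r,\qquad\sum_jK_j^r\le C\|y\|_r^r.$$

**Proof** The first inequality follows from $b_l^r\le2\sum_{2^{l-1}<i\le2^l}y_{(i)}^r$. The block $2^l\le i<2^{l+1}$ has $\ell^1$-norm at most $2^{l(1-1/r)}b_l$ and $\ell^2$-norm at most $2^{l(1/2-1/r)}b_l$. Hence $K_j\le\sum_l2^{-\gamma|j-l|}b_l$. Jensen's inequality gives the second claim, and summation over $j$ gives the third. □

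The next lemma is the usual random construction of a disperser (cf. Sipser, 1988).

**Lemma 2** *Let $n=2^l\nu$. There are $l+2$ partitions of $\{1,\dots,n\}$, each into $\nu$ cells of size $2^l$, such that every set of $\nu$ indices meets at least $1/64$ of the $(l+2)\nu$ cells.*

**Proof** Choose the partitions independently and uniformly. Call a partition bad for a set $S$ of size $\nu$ if $S$ meets at most $\nu/32$ of its cells. This has probability at most $2^\nu32^{-\nu}=16^{-\nu}$. The probability that at least half of the partitions are bad for $S$ is therefore at most $2^{l+2}16^{-\nu(l+2)/2}\le2^{-(l+2)\nu}$. The number of sets $S$ is at most $(e2^l)^\nu<2^{(l+2)\nu}$. □

We need two published results. First, a standard Gaussian $n\times N$ matrix $R$ and a standard Gaussian vector $\mathbf g\in\mathbb R^N$ satisfy

$$\mathbb E\sup_{h\in T}\big|\|Rh\|_2-\sqrt n\|h\|_2\big|\le C\,\mathbb E\sup_{h\in T}|\langle\mathbf g,h\rangle| \tag{3}$$

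for every bounded $T\subset\mathbb R^N$ (Vershynin, 2018, Theorem 9.1.1). Second, let $|y|_1$ and $|y|_2$ be the $L^1$ and $L^2$ norms on $\mathbb R^{3n}$ for the uniform probability measure. There is an absolute constant $C_0$ such that, with probability greater than $1/2$, the inequality $|y|_2\le C_0|y|_1$ holds on a uniformly random subspace of dimension $2n$. This is Kashin's theorem in Szarek's form; see Pisier (1989), Chapter 6.

**Lemma 3** *For $N\ge1$ and $0<\varepsilon<1$ there are $1\le q\le C\varepsilon^{-2}N^{2/r'}$ and a subspace $\Gamma\subset\mathbb R^N\times\mathbb R^q$ such that:*

*(a) if $(h,y)\in\Gamma$, then $\operatorname{avg}_i|y(i)|\ge c(\|h\|_2-\varepsilon\|h\|_r)$;*

*(b) for each $h$ there is $y$ with $(h,y)\in\Gamma$ and $\|y\|_\infty\le\|h\|_2+\varepsilon\|h\|_r$.*

**Proof** Let $n=\lceil C\varepsilon^{-2}N^{2/r'}\rceil$ with $C$ large, and $q=3n$. A random rotation gives an orthogonal decomposition $\mathbb R^q=U_0\oplus U_1\oplus U_2$ into $n$-dimensional subspaces, with $|y|_2\le C_0|y|_1$ on both $U_0\oplus U_1$ and $U_0\oplus U_2$. Since $\mathbb E\|\mathbf g\|_{r'}\le CN^{1/r'}$, (3) gives a linear map $R:\mathbb R^N\to U_0$ with $\big||Rh|_2-\|h\|_2\big|\le\varepsilon\|h\|_r$ for all $h$.

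Put $\Gamma=\{(h,y):C_0y-Rh\in U_1\}$. On $\Gamma$ we have $|Rh|_2\le C_0|y|_2\le C_0^2|y|_1$, which is (a). By duality, the distance from $Rh$ to $U_1$ in the maximum norm equals

$$\max\{\operatorname{avg}_i(Rh)(i)z(i):\ z\in U_0\oplus U_2,\ |z|_1\le1\}.$$

This is at most $C_0|Rh|_2$, which gives (b). □

## 3. Statement of the problem

For $E=\ell^p_m$ and a given KKT point, split the active indices into

$$I_0=\{i:f_i(\hat x)=0,\ \hat\alpha_i=0\},\qquad I_1=\{i:\hat\alpha_i>0\}.$$

The size of $I_1$ does not force $\lambda$ to grow. Indeed, minimizing $\sum_ix_i$ over $x\ge0$ in $X=\ell^p_m$ gives $\lambda=1$. We therefore count the indices in $I_0$. Multiplying $f_0,f,g$ by $t>0$ divides $\lambda$ by $t$, so we impose the normalization

$$\|f'(\hat x)\|_{X\to E}\le1. \tag{4}$$

**Definition 2** *The number $\lambda_p(k)$ is the infimum of the SMSr constants over all $X$, $Y$ and $m$, all problems (1) with $E=\ell^p_m$, and all KKT points such that $\hat x$ is a local minimizer, (4) holds and $|I_0|=k$.*

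**Theorem 1** *If $p\in\{1,2,\infty\}$, then $1\le\lambda_p(k)\le5$ for all $k\ge1$. For every other $p$, with $r=\min\{p,p'\}$,*

$$c\Big(\frac{\log k}{\log\log k}\Big)^{1/r}\le\lambda_p(k)\le C\Big(\frac{\log k}{\log\log k}\Big)^{1/r},\qquad k\ge3.$$

*The upper bounds are achieved by finite-dimensional convex quadratic problems with $k$ linear inequalities, no equations and $\|f_0''\|\le1$. These problems satisfy the strict Mangasarian-Fromovitz condition and the second-order sufficient condition.*

**Theorem 2** *Let $E=L^p(\mu)$ be infinite-dimensional. There exists a problem (1) whose KKT system is SMSr at a point with $\hat x$ a local minimizer if and only if $p\in\{1,2,\infty\}$.*

**Remark 1** Minimality is used only to prove that $\ker g'(\hat x)$ is reflexive. Thus the lower bound and the nonexistence statement hold at every KKT point where this kernel is reflexive.

Some such hypothesis is needed. Let $E$ be separable, $X=c_0\times\ell^1$, $f_0(u,v)=\langle v,u\rangle$ and $f(u,v)=Qv$, where $Q$ maps the unit vectors of $\ell^1$ to a dense sequence in the unit ball of $E$. The first equation in (2) reads $v=\zeta_1$, $u+Q^*\alpha=\zeta_2$. Since $\limsup_n|(Q^*\alpha)_n|=\|\alpha\|$, we get $\|\alpha\|\le\|\zeta_2\|$ and $\|u\|\le2\|\zeta_2\|$. So the system is SMSr at the origin with an absolute constant.

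**Remark 2** If $X$ is a Hilbert space, (4) holds and $p\ne1,2,\infty$, then $\lambda$ grows at least like a power of $k$. Let $B=(f_i'(\hat x))_{i\in I_0}$. Varying only $\alpha$ in Definition 1 gives $\|\beta\|_{p'}\le\lambda\|B^*\beta\|$ for $\beta\ge0$. For $p<2$, averaging over signs gives $\sum_i\|B^*e_i\|^2\le k^{2/p'}$ for the unit vectors $e_i$, so $\lambda\ge k^{1/p-1/2}$. For $p>2$, take independent $\beta_i\in\{0,1\}$ with mean $k^{2/p-1}$. Then $\mathbb E\|B^*\beta\|^2\le2k^{2/p}$ and $\mathbb E\|\beta\|_{p'}^2\ge k^{4/(pp')}$, so $\sqrt2\,\lambda\ge k^{(p-2)/p^2}$.

## 4. The lower estimate

In this section $1<p<\infty$ and the system is SMSr with constant $\lambda$. Put $\hat s=-f(\hat x)$, $\hat L_{xx}=L_{xx}(\hat x,\hat\alpha,\hat y^*)$ and $\Omega(h)=\langle\hat L_{xx}h,h\rangle$. Definition 1 gives

$$\|x-\hat x\|+\|\alpha-\hat\alpha\|+\|y^*-\hat y^*\|\le\lambda\big(\|L_x(x,\alpha,y^*)\|+\|g(x)\|+\|f(x)+s\|\big) \tag{5}$$

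whenever $(x,\alpha,y^*,s)$ is close to $(\hat x,\hat\alpha,\hat y^*,\hat s)$, $\alpha\ge0$, $s\ge0$ and $\langle\alpha,s\rangle=0$.

**Lemma 4** *If $\hat x$ is a local minimizer, then $\ker g'(\hat x)$ is reflexive.*

**Proof** In this proof $C$ may depend on the problem, but not on $\varepsilon,\delta,\rho,t$. Assume $f_0(\hat x)=0$ and use sum norms on $X\times E$ and $E\times Y$. For small $\varepsilon>0$ define on $X\times E_+$

$$R(x,s)=(f(x)+s,\,g(x)),\qquad\Psi(x,s)=L(x,\hat\alpha,\hat y^*)+\langle\hat\alpha,s\rangle+\varepsilon\|R(x,s)\|.$$

Locally $\Psi\ge-C\|x-\hat x\|^2$, and $\Psi=f_0$ where $R=0$. Call $(x,s)$ *$\delta$-stationary* if it is a local minimizer of $\Psi+\delta\|\cdot-(x,s)\|$ on $X\times E_+$.

At such a point, linearization and the convex sum rule give a subgradient $u=(u_1,u_2)$ of the norm at $R(x,s)$ and an element $\alpha\ge0$ such that

$$\|L_x(x,\hat\alpha+\varepsilon u_1,\hat y^*+\varepsilon u_2)\|\le\delta,\qquad\|\alpha-\hat\alpha-\varepsilon u_1\|\le\delta,\qquad\langle\alpha,s\rangle=0.$$

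For $\delta$ small and $(x,s)$ close to $(\hat x,\hat s)$, (5) yields $\|x-\hat x\|+\varepsilon\|u\|\le C(\delta+\|R(x,s)\|)$. If $R(x,s)\ne0$, then $\|u\|=1$. Hence there are $\rho,\delta_0>0$, depending on $\varepsilon$, such that for $\delta\le\delta_0$ every $\delta$-stationary point in the $\rho$-ball about $(\hat x,\hat s)$ satisfies

$$R(x,s)=0,\qquad\|x-\hat x\|\le C\delta. \tag{6}$$

After decreasing $\rho$, we have $\Psi\ge0$ on the $\rho/2$-ball. Otherwise, apply the variational principle of Ekeland (1974) on the $\rho$-ball, starting from a point of the $\rho/2$-ball where $\Psi<0$. It gives a $\delta_0$-stationary point with $\Psi<0$, at distance at most $C\rho^2/\delta_0<\rho/2$ from the starting point. By (6) this point is admissible and has $f_0<0$, contrary to minimality.

Next we show that for some $M$

$$\|h\|^2\le M\big(\Omega(h)+M\|f'(\hat x)h\|^2\big),\qquad h\in\ker g'(\hat x). \tag{7}$$

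If not, there are unit vectors $h_n$ in the kernel with $f'(\hat x)h_n\to0$ and $\Omega(h_n)\le1/n$. Taking first $t$ small and then $n$ large, we get $\Psi(\hat x+th_n,\hat s)\le C\varepsilon t^2$. Ekeland's principle gives a $2C\varepsilon t$-stationary point within distance $t/2$ of $(\hat x+th_n,\hat s)$. By (6), $t/2\le C\varepsilon t$, which is false for small $\varepsilon$.

Finally, let $(h_n)$ be any bounded sequence in the kernel. By Ramsey's theorem and reflexivity of $E$, pass to a subsequence such that $f'(\hat x)h_n$ converges weakly and $\langle\hat L_{xx}h_m,h_n\rangle$ has a limit as $m,n\to\infty$, $m\ne n$. Mazur's lemma gives convex combinations $\bar h_j$ of $\{h_n:n\ge j\}$ for which $f'(\hat x)\bar h_j$ converges in norm. By averaging disjoint combinations we can make all coefficients of $\bar h_j$ at most $1/j$. Then $\Omega(\bar h_i-\bar h_j)\to0$, and $(\bar h_j)$ converges by (7). Consequently, every decreasing sequence of nonempty bounded closed convex subsets of the kernel has a common point. This is Šmulian's criterion for reflexivity. □

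**Lemma 5** *Let (4) hold and let $\ker g'(\hat x)$ be reflexive. There are a reflexive space $W$, a symmetric operator $H:W\to W^*$, an operator $B:W\to E_0$ with $\|B\|\le1$, nonnegative $\bar s\in E_0$ and $\bar\alpha\in E_0^*$ of norm at most one, and $\Lambda\ge1$, such that*

$$\|\beta\|\le\Lambda\big(\|Hh+B^*\beta\|+\|Bh\|+\langle\beta,\bar s\rangle\big), \tag{8}$$

$$\|\sigma\|\le\Lambda\big(\|Hh\|+\|Bh+\sigma\|+\langle\bar\alpha,\sigma\rangle\big) \tag{9}$$

*for all $h\in W$, $0\le\beta\in E_0^*$ and $0\le\sigma\in E_0$. One can take*

*(a) $E_0=\ell^p(I_0)$ and $\Lambda=\lambda+1$, if $E=\ell^p_m$;*

*(b) $E_0=E$ and some finite $\Lambda$, in general.*

**Proof** (a) Let $A=(g'(\hat x),(f_i'(\hat x))_{i\in I_1})$ and $W=\ker A$. Let $H$ and $B$ be induced on $W$ by $\hat L_{xx}$ and $(f_i'(\hat x))_{i\in I_0}$, and put $\bar s=0$, $\bar\alpha=0$.

Take $h\in W$, $v\in Y^*\times\mathbb R^{I_1}$, and $\beta,\sigma\ge0$ supported on $I_0$, one of the two being zero. In (5) put $x=\hat x+th$ and add $tv$ and $t\beta$ to the corresponding multipliers. Put $s_i=t\sigma_i$ for active $i$ and $s_i=-f_i(x)$ otherwise. Dividing by $t$ and letting $t\downarrow0$ gives

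$$\|h\|+\|\beta\|\le\lambda\big(\|\hat L_{xx}h+f'(\hat x)^*\beta+A^*v\|+\|Bh+\sigma\|\big).$$

With $h,\beta,\sigma$ zero, the same substitution gives $\|v\|\le\lambda\|A^*v\|$. Thus $A$ is surjective, and the range of $A^*$ is the annihilator of $W$. The infimum over $v$ of the first norm on the right is therefore $\|Hh+B^*\beta\|$. Since $\|\sigma\|\le\|h\|+\|Bh+\sigma\|$, both (8) and (9) follow.

(b) Now take $A=g'(\hat x)$, which is surjective for the same reason, and $W=\ker A$. Let $H$ and $B$ be induced by $\hat L_{xx}$ and $f'(\hat x)$, and let $\bar s,\bar\alpha$ be small positive multiples of $\hat s,\hat\alpha$.

If (8) fails for every $\Lambda$, there are $h_n\in W$, $\beta_n\ge0$ and bounded $y_n^*$ with

$$\|h_n\|+\|\beta_n\|=1,\quad\hat L_{xx}h_n+f'(\hat x)^*\beta_n+A^*y_n^*\to0,\quad Bh_n\to0,\quad\langle\beta_n,\hat s\rangle\to0.$$

Let $S_n=\{\beta_n^{p'}>\hat s^p\}$. We have $\hat s^p\le\beta_n\hat s$ on $S_n$ and $\beta_n^{p'}\le\beta_n\hat s$ off $S_n$. Hence $\hat s1_{S_n}\to0$ and $\beta_n1_{S_n^c}\to0$ in norm. Apply (5) to

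$$x=\hat x+th_n,\quad\alpha=\hat\alpha+t\beta_n1_{S_n},\quad y^*=\hat y^*+ty_n^*,\quad s=\hat s1_{S_n^c}.$$

Letting $n\to\infty$ gives $t\le o(t)$ as $t\downarrow0$, a contradiction.

If (9) fails for every $\Lambda$, normalize by $\|h_n\|+\|\sigma_n\|=1$. Then $Hh_n$, $Bh_n+\sigma_n$ and $\langle\hat\alpha,\sigma_n\rangle$ tend to zero, and $\liminf\|h_n\|\ge1/2$. The same argument applies with $S_n=\{\sigma_n^p>\hat\alpha^{p'}\}$, $s=\hat s+t\sigma_n1_{S_n}$ and $\alpha=\hat\alpha1_{S_n^c}$. □

**Proposition 1** *In the situation of Lemma 5, let $p\ne2$, $r=\min\{p,p'\}$ and $\dim E_0\ge N\ge3$. Then $\Lambda^r\ge c\log N/\log\log N$.*

**Proof** We may assume that $N$ is large and $\Lambda\le\log N$. One of the spaces $E_0,E_0^*$ is an $L^r$ space and the other is $L^{r'}$. Choose disjointly supported unit vectors $e_1,\dots,e_N\ge0$ in $L^r$.

*Step 1.* We construct $u_i\in L^r$ and $z_i\in L^{r'}\times\mathbb R\times\mathbb R$ (with the sum norm) such that $u_i\ge e_i$, $\|u_i\|\le2\Lambda$, $\|z_i\|\le4\Lambda$ and

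$$\Big\|\sum\theta_iu_i\Big\|\le3\Lambda\Big\|\Big(\sum\theta_iu_i\Big)^-\Big\|+\Lambda\Big\|\sum\theta_iz_i\Big\|\qquad\text{for all }\theta\in\mathbb R^N. \tag{10}$$

Let $p<2$. By (8), for all $h\in W$ and $\beta\ge0$,

$$\langle\beta,e_i-\Lambda\bar s\rangle\le\max_{\|h'\|,\|\alpha'\|\le\Lambda}\big[-\langle Hh+B^*\beta,h'\rangle-\langle\alpha',Bh\rangle\big].$$

Both balls are weakly compact, so by the minimax theorem one pair $(h',\alpha')=(h_i,\alpha_i)$ serves for all $(h,\beta)$. Taking $\beta=0$ and using the symmetry of $H$, and then taking $h=0$, we obtain

$$Hh_i+B^*\alpha_i=0,\qquad u_i:=\Lambda\bar s-Bh_i\ge e_i.$$

Let $h,\alpha,u$ be the combinations of $h_i,\alpha_i,u_i$ with coefficients $\theta_i$, and let $\vartheta=\Lambda\sum\theta_i$. Then $\|Hh\|\le\|\alpha\|$ and $Bh+u^+=\vartheta\bar s+u^-$. By (9) with $\sigma=u^+$,

$$\|u^+\|\le\Lambda\big(2\|u^-\|+\|\alpha\|+|\vartheta|+|\langle\bar\alpha,u\rangle|\big).$$

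This gives (10) with $z_i=(\alpha_i,\Lambda,\langle\bar\alpha,u_i\rangle)$.

For $p>2$, the minimax theorem applied to (9) gives $h_i,\alpha_i$ of norm at most $\Lambda$ with

$$\langle e_i-\Lambda\bar\alpha,\sigma\rangle\le\langle Hh,h_i\rangle+\langle\alpha_i,Bh+\sigma\rangle\qquad(h\in W,\ \sigma\ge0).$$

Hence $Hh_i+B^*\alpha_i=0$ and $u_i:=\Lambda\bar\alpha+\alpha_i\ge e_i$. The combinations now satisfy $Hh+B^*u^+=B^*(\vartheta\bar\alpha+u^-)$. So (8) with $\beta=u^+$ gives (10) with $z_i=(Bh_i,\Lambda,\langle u_i,\bar s\rangle)$.

*Step 2.* Let $D=\lfloor\frac12\log_2N\rfloor$, $1\le j\le D$ and $\nu=2^j$. Take $\theta_i=\chi_i-1/\nu$, where the $\chi_i\in\{0,1\}$ are independent with mean $1/\nu$. We claim that for $y\in\mathbb R^N_+$

$$\nu\,\mathbb E\Big|\sum\theta_iy_i\Big|^r\ge c\sum_{l\le j}b_l(y)^r,\qquad\nu\,\mathbb E\Big[\Big(\sum\theta_iy_i\Big)^-\Big]^r\le K_j(y)^r. \tag{11}$$

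Assume that $y$ is nonincreasing. By symmetrization, $\mathbb E|\sum\theta_iy_i|^r\ge2^{-r}\mathbb E\max_i|\theta_iy_i|^r$. For each $i\le\nu$, the event that $\chi_i$ is the only nonzero term among $\chi_1,\dots,\chi_\nu$ has probability at least $1/(e\nu)$, and on it $\theta_i\ge1/2$. These events are disjoint, so Lemma 1 gives the first inequality. For the second, note that

$$\Big(\sum\theta_iy_i\Big)^-\le\frac1\nu\sum_{i<\nu}y_i+\Big|\sum_{i\ge\nu}\theta_iy_i\Big|,$$

and bound the $L^r$ norm of the last term by its $L^2$ norm.

Put $a_l=\int b_l(u_1(\omega),\dots,u_N(\omega))^r\,d\mu(\omega)$. By disjointness of the $e_i$ and Lemma 1,

$$a_0\ge N,\qquad\sum_la_l\le8N\Lambda^r. \tag{12}$$

The space $L^{r'}$ has type 2 (Ledoux and Talagrand, 1991, Chapter 9), so

$$\mathbb E\Big\|\sum\theta_iz_i\Big\|^2\le C\sum\mathbb E\theta_i^2\,\|z_i\|^2\le C\Lambda^2N/\nu.$$

Raise (10) to the power $r$, take expectations, and apply (11) pointwise. With Lemma 1 this gives

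$$\sum_{l\le j}a_l\le C\Lambda^r\sum_l2^{-\gamma|j-l|}a_l+C\Lambda^{2r}N(\nu/N)^{1-r/2}.$$

Since $\nu\le\sqrt N$ and $\Lambda\le\log N$, the last term is at most $N/2\le a_0/2$ for large $N$. Therefore

$$\sum_{l\le j}a_l\le C\Lambda^r\sum_l2^{-\gamma|j-l|}a_l,\qquad1\le j\le D. \tag{13}$$

*Step 3.* Let $2^{-\gamma/2}\le\rho<1$ and $S=\sum_l\rho^la_l$, so that $S\ge N$. Multiply (13) by $\rho^j$ and sum over $1\le j\le D$. On the right use $\rho^j\le\rho^l2^{\gamma|j-l|/2}$. On the left, extend the sum to all $j\ge1$ and bound the added terms by (12). The result is

$$\frac{\rho S-8N\Lambda^r\rho^{D+1}}{1-\rho}\le C_1\Lambda^rS,$$

where $C_1$ depends only on $r$. Choose $1-\rho=1/(4C_1\Lambda^r)$, enlarging $C_1$ so that this $\rho$ is admissible. As $\rho\ge1/2$, we get $N/4\le S/4\le8N\Lambda^r\rho^D$. Hence

$$D\le4C_1\Lambda^r\log(32\Lambda^r)\le C\Lambda^r\log\log N.\qquad\square$$

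## 5. The upper estimate

A closed subspace $V\subset E$ and a functional $\psi\in V^*$ will be called a *$\kappa$-pair* if

(i) $\|x\|\le\psi(x)$ for all $x\in V$ with $x\ge0$;

(ii) for each $u\in E_+$ there is $x_u\in V$ with $x_u\ge u$ and $\psi(x_u)\le\kappa\|u\|$.

These conditions force $\kappa\ge1$.

**Lemma 6** *Given a $\kappa$-pair, let $X=V$ with the norm $\|x\|_X=\max\{\|x\|,|\psi(x)|\}$, and put*

$$f_0(x)=\psi(x)^2/(2\kappa),\qquad f(x)=-x.$$

*Then $\hat x=0$ is a minimizer, (4) holds, $\|f_0''\|\le1$, and the KKT system is SMSr at $(\hat x,\hat\alpha)=(0,0)$ with constant $5\kappa$.*

**Proof** Only the last claim needs proof. System (2) reads

$$\kappa^{-1}\psi(x)\psi-\alpha|_V=\zeta,\quad x+\xi\ge0,\quad\alpha\ge0,\quad\langle\alpha,x+\xi\rangle=0.$$

On nonnegative elements of $V$ the norm $\|\cdot\|_X$ equals $\psi$. From $x+x_{|\xi|}\ge0$, and from $\langle\alpha,u\rangle\le\langle\alpha,x_u\rangle$ for $u\ge0$, we get

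$$\|x\|_X\le|\psi(x)|+2\kappa\|\xi\|,\qquad\|\alpha\|\le|\psi(x)|+\kappa\|\zeta\|.$$

With $\omega=\|\xi\|+\|\zeta\|$ it follows that

$$\kappa^{-1}\psi(x)^2=\langle\zeta,x\rangle-\langle\alpha,\xi\rangle\le|\psi(x)|\omega+\tfrac34\kappa\omega^2.$$

Thus $|\psi(x)|\le\frac32\kappa\omega$ and $\|x\|_X+\|\alpha\|\le5\kappa\omega$. □

**Lemma 7** *If $\ell^r_k$ has a $\kappa$-pair, then so does $\ell^{r'}_k$.*

**Proof** Extend $\psi$ to $\mathbb R^k$ and put $V'=V^\perp+\mathbb R\psi$. Define $\psi'$ on $V'$ by $\alpha|_V=\kappa^{-1}\psi'(\alpha)\psi|_V$. Let $0\le\alpha\in V'$ and let $u\ge0$ be a unit vector of $\ell^r_k$. Then

$$0\le\langle\alpha,u\rangle\le\kappa^{-1}\psi'(\alpha)\psi(x_u),\qquad 0<\psi(x_u)\le\kappa.$$

Hence $\|\alpha\|_{r'}\le\psi'(\alpha)$.

If $v\ge0$ and $\|v\|_{r'}=1$, then $\psi-v$ is nonnegative on $V\cap\mathbb R^k_+$. By Farkas' lemma, $\psi-v\in V^\perp+\mathbb R^k_+$. So some $\alpha\in\psi+V^\perp$ satisfies $\alpha\ge v$, and $\psi'(\alpha)=\kappa$. □

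**Proposition 2** *For $k\ge3$ the space $\ell^r_k$ has a $\kappa$-pair with $\kappa\le C(\log k/\log\log k)^{1/r}$.*

The idea of controlling an $\ell^r$-norm by $\ell^1$-norms of proportional dimension goes back to Johnson and Schechtman (1982). Here each dyadic scale is treated at a separate level. The variables needed to satisfy the inequalities of one level are hidden from all but a few of the lower levels, which is the source of the factor $\log\log k$. The levels are combined by a "tower of variables", as in Ben-Tal and Nemirovski (2001).

**Proof** *Step 1: construction.* Let $D$ be a large integer and put

$$n=2^D,\qquad d=\lceil\log_2(D+2)\rceil,\qquad\delta=\frac{\log D}{4(D+1)},\qquad w=\frac{\delta^{1/r}}2.$$

For $l=0,\dots,D$ let $\nu_l=2^{D-l}$ and $\varepsilon_l=\varepsilon_0/(l+1)$, with $\varepsilon_0>0$ depending only on $r$ and such that $\|(\varepsilon_l)\|_r\le1/256$.

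Let $\mathcal G_l$ be the list of $M_l=(l+2)\nu_l$ cells given by Lemma 2, all cells being regarded as distinct objects. Let $\Gamma_l$ and $q_l$ be given by Lemma 3 for $N=2^l$ and $\varepsilon=\varepsilon_l$, and put $N_l=M_lq_l$. Since $2/r'<1$,

$$\sum_lM_l\le6n,\qquad n\le\sum_lN_l\le Cn\sum_l(l+2)^32^{-l(1-2/r')}\le Cn.$$

Split $\{1,\dots,n\}$ into sets $J_0,\dots,J_D$ with $|J_l|=\lceil M_l/24\rceil$ and a remainder $J$, which has at least $n/2$ elements. To each $G\in\mathcal G_l$ assign an index $j(G)\in J_l$, using no index more than 24 times. To each pair $(G,i)$ with $G\in\mathcal G_l$ and $1\le i\le q_l$ assign an index $j(G,i)\in J$, using no index more than $C$ times in total.

For $h\in\mathbb R^n$, let $h^l$ be obtained by setting to zero the coordinates in all $J_{l'}$ with $l'>l+d$. Fewer than $(D+2)2^{D-l-d}\le\nu_l$ coordinates are affected. Write $h^l_G$ for the restriction of $h^l$ to $G$.

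Consider the linear space of all collections consisting of:

- a vector $h\in\mathbb R^n$;
- vectors $y_G$ with $(h^l_G,y_G)\in\Gamma_l$, for $G\in\mathcal G_l$ and $0\le l\le D$;
- numbers $\tau_v$, one for each inner node $v$ of a complete binary tree of depth $d$.

For $G\in\mathcal G_l$ define

$$e_{G,i}=h_{j(G,i)}+q_l^{-1/r}h_{j(G)},\qquad\tau_l=N_l^{1/r}\operatorname{avg}_{G\in\mathcal G_l,\,i}\,e_{G,i}.$$

Give the leaves of the tree the values $\tau_0,\dots,\tau_D,0,\dots,0$, and denote the value at the root by $t$. Let $P$ be the set of points of $(4d)^{-1}\mathbb Z_+^2$ in the unit ball of $\ell^{r'}_2$, including the origin. Consider the linear forms

$$e_{G,i}\pm w(\nu_l/N_l)^{1/r}y_G(i), \tag{14}$$

$$d\,(\tau_v-\beta_1\tau_{v'}-\beta_2\tau_{v''}),\qquad\beta\in P, \tag{15}$$

where $v',v''$ are the children of $v$. Their number $k_0$ lies between $n$ and $Cn$. Let $V\subset\mathbb R^{k_0}$ be the space of all vectors $x$ of their values. One of the forms (15) equals $d\cdot t$, so $t$ is a linear functional on $V$.

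*Step 2: if $x\in V$ and $x\ge0$, then $\|x\|_r\le Ct/w$.* By (14), $\tau_l\ge w\nu_l^{1/r}\operatorname{avg}_{G,i}|y_G(i)|\ge0$. At least $\nu_l$ coordinates of $h^l$ have modulus at least $h_{(2\nu_l-1)}$. By Lemma 2 and Jensen's inequality,

$$\operatorname{avg}_G\|h^l_G\|_2\ge h_{(2\nu_l-1)}/64,\qquad\operatorname{avg}_G\|h^l_G\|_r\le\nu_l^{-1/r}\|h\|_r.$$

Lemma 3(a) now gives

$$\tau_l\ge cw\big(\nu_l^{1/r}h_{(2\nu_l-1)}/64-\varepsilon_l\|h\|_r\big).$$

The integer intervals $[2\nu_l-1,4\nu_l-2]$ cover $\{1,\dots,n\}$, so $\sum_l\nu_lh_{(2\nu_l-1)}^r\ge\frac12\|h\|_r^r$. By the triangle inequality,

$$\|(\tau_l)\|_r\ge cw\|h\|_r/256. \tag{16}$$

Rounding a norming vector down to the grid $P$ in (15) shows, by induction from the leaves, that

$$\tau_v\ge\Big(1-\frac1{2d}\Big)\|(\tau_{v'},\tau_{v''})\|_r\ge0.$$

Hence the values in each generation of the tree have $\ell^r$-norm at most $2t$. In particular, $\|h\|_r\le Ct/w$ by (16).

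Each form (14) lies between $0$ and $2e_{G,i}$, and $\|(e_{G,i})\|_r\le C\|h\|_r$ by the choice of the indices. Each form (15) lies between $0$ and $d\tau_v$, so together these forms have norm at most $2d(d|P|)^{1/r}t\le Cd^4t\le Ct/w$. This proves the claim.

*Step 3: each $u\ge0$ with $\|u\|_r=1$ is dominated by some $x\in V$ with $t\le C$.* Empty maxima below are zero. For $j\in J$, let $h_j$ be the largest coordinate of $u$ corresponding to a form (14) with $j(G,i)=j$. Then $\|h_J\|_r\le1$. Put

$$\varphi_G(h)=\|h^l_G\|_2+\varepsilon_l\|h^l_G\|_r\le2\|h^l_G\|_r,\qquad G\in\mathcal G_l.$$

We determine the other coordinates of $h$ from the equations

$$h_j=w(l+2)^{-1/r}\max_{G:\,j(G)=j}\varphi_G(h),\qquad j\in J_l. \tag{17}$$

Consider the compact convex set of all $h\ge0$ with the prescribed $h_J$ and with $\|h_{J_l}\|_r^r\le2\delta(1+2\delta)^l$ for every $l$. On this set, for large $D$,

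$$\|h^l\|_r^r\le(1+2\delta)^{l+d+1}\le2(1+2\delta)^l,$$

because $\delta d\to0$ as $D\to\infty$. The sum over $j\in J_l$ of the $r$-th powers of the right-hand sides of (17) is at most $(2w)^r\|h^l\|_r^r=\delta\|h^l\|_r^r$. So the right-hand side defines a continuous map of the set into itself, and Brouwer's theorem gives a solution. It satisfies $\|h\|_r^r\le(1+2\delta)^{D+1}\le\sqrt D$, whence

$$w\|h\|_r\le1. \tag{18}$$

By Lemma 3(b), choose $y_G$ with $\|y_G\|_\infty\le\varphi_G(h)$. Since $N_l/\nu_l=(l+2)q_l$, (17) shows that each form (14) is at least $h_{j(G,i)}$. It therefore dominates the corresponding coordinate of $u$.

To estimate $\tau_l$, split $h$ into its $\nu_l-1$ largest coordinates and the rest. On each cell bound the $\ell^2$-norm of the first part by its $\ell^1$-norm, and apply Jensen's inequality to the second part. This gives $\nu_l^{1/r}\operatorname{avg}_G\|h^l_G\|_2\le K_{D-l}(h)$. Consequently,

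$$\begin{aligned}\tau_l&\le\Big(\sum_{G\in\mathcal G_l,\,i}h_{j(G,i)}^r\Big)^{1/r}+24w\nu_l^{1/r}\operatorname{avg}_G\varphi_G(h)\\&\le\Big(\sum_{G\in\mathcal G_l,\,i}h_{j(G,i)}^r\Big)^{1/r}+24w\big(K_{D-l}(h)+\varepsilon_l\|h\|_r\big).\end{aligned}$$

By Lemma 1 and (18), $\|(\tau_l)\|_r\le C\|h_J\|_r+Cw\|h\|_r\le C$.

For an inner node $v$, let $u_v$ be the largest coordinate of $u$ corresponding to a form (15) at $v$. Starting from the leaves, set

$$\tau_v=\|(\tau_{v'},\tau_{v''})\|_r+u_v/d.$$

Then the forms (15) also dominate $u$. Each of the $d$ generations increases the $\ell^r$-norm by at most $1/d$, so $t\le\|(\tau_l)\|_r+1\le C$.

*Step 4.* By Steps 2 and 3, $V$ and $\psi=Ct/w$ form a $\kappa$-pair in $\ell^r_{k_0}$ with $\kappa\le C/w\le C(D/\log D)^{1/r}$. For large $k$, choose $D$ so that $k_0\le k\le Ck_0$, and repeat coordinates, each a bounded number of times. After rescaling $\psi$, this changes $\kappa$ by a bounded factor. For the remaining finitely many $k$ take $V=\mathbb R^k$ and $\psi(x)=\sum_ix_i$. □

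**Proof of Theorems 1 and 2** For $p=1$, the space $V=E$ with $\psi(x)=\int x\,d\mu$ is a $1$-pair. For $p=\infty$, the constant functions with $\psi(t\mathbf 1)=t$ form a $1$-pair. In both cases Lemma 6 gives $\lambda=5$. For $p=2$ take $X=E$, $f_0(x)=\frac12\|x\|^2$ and $f(x)=-x$. The solution of (2) is $x=\max\{\zeta,-\xi\}$, $\alpha=(-\xi-\zeta)^+$, so $\lambda=2$ is admissible. These examples work in finite and in infinite dimension.

For every $p$, varying one $\alpha_i$ with $i\in I_0$ and using (4) gives $\lambda_p(k)\ge1$.

Now let $p\notin\{1,2,\infty\}$. The lower bound in Theorem 1 follows from Lemma 4, Lemma 5(a) and Proposition 1 with $N=k$. The upper bound follows from Proposition 2 and Lemma 6, together with Lemma 7 if $p>2$.

In all the finite-dimensional examples, every constraint belongs to $I_0$ and $X$ contains a vector with positive coordinates. This is the strict Mangasarian-Fromovitz condition. The critical cone is $\{x\in X:x\ge0\}$, and on it $\langle f_0''x,x\rangle=\|x\|_X^2/\kappa$, with $\kappa=1$ if $p=2$. This is the second-order sufficient condition.

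Finally, let $p\notin\{1,2,\infty\}$, let $E$ be infinite-dimensional, and suppose that SMSr holds at a local minimizer. Rescale the norm of $X$ so that (4) holds. Lemmas 4 and 5(b) give a finite $\Lambda$, whereas Proposition 1 gives $\Lambda^r\ge c\log N/\log\log N$ for every $N\ge3$. This contradiction completes the proof. □
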